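# A Golden-Ratio Resolution Limit for Compositional Sparse Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

MultiSVGP (Tong, Tran, Bui and Choi, 2021) learns a sum of kernels by giving each kernel its own inducing points, its own variational factor and a Horseshoe weight. The surviving kernels are read as an explanation of the data. We ask how similar two kernels can be if both are to survive. For squared exponential kernels on a long, finely sampled time series, the threshold is the golden ratio $\varphi=(1+\sqrt5)/2$. Suppose two lengthscales are within a factor $\varphi$ and the inducing points are adequate. Then a variational posterior that keeps both kernels can be improved by an amount linear in the length of the series. This holds for every data vector, at every signal-to-noise ratio, and whatever other kernels are present. The constant is sharp. The exact Horseshoe posterior has no such limit.

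## 1 Introduction

Compositional kernel learning describes a time series as a sum of simple components (Duvenaud et al., 2013; Lloyd et al., 2014). Tong et al. (2021) replace the search over compositions by one variational optimization over a pool of kernels. Their pool deliberately contains duplicates, and the structure they report for electricity load has two squared exponential (SE) summands. To interpret such an output, one needs to know which pairs of time scales the method is able to report.

Their approximation guarantee does not settle this. It controls the loss from using few inducing points, through a lemma of Burt et al. (2019) about the best unrestricted Gaussian distribution of the inducing variables. The algorithm also makes the groups of inducing variables independent. Each kernel then pays its own complexity penalty, even on frequencies that another kernel has already paid for. We show that this double payment gives the method a fixed resolving power.

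There are three contributions: (1) an exclusion theorem for SE kernels with lengthscale ratio at most $\varphi$, uniform over all data; (2) a proof that $\varphi$ is sharp for fixed lengthscales, whereas exact inference resolves every ratio above one; (3) a larger exclusion range, up to $3\sqrt3/2$, when lengthscales are learned and the signal is strong.

## 2 Related work

Factorized posteriors over several Gaussian processes (GPs) appear in Saul et al. (2016) and Adam et al. (2016). Adam (2017) shows empirically that they misstate the uncertainty of the components, and proposes a coupled alternative. Sun et al. (2021) give a symmetry condition under which the factorization is nearly harmless.

That mean-field inference can bias learning and prune components is an old observation (MacKay, 2001; Turner and Sahani, 2011). Stühmer et al. (2020) illustrate the pruning of redundant factors in factor analysis. Nakajima et al. (2013) find exact pruning thresholds in matrix factorization, which concern the strength of a component. The closest recent theory is for Bayesian linear regression. There, diagonal approximations overestimate predictive variance on the training set (Odgers et al., 2026), and their coordinate updates underestimate the signal-to-noise ratio (Harvey et al., 2026). Those results give the direction of a bias. We obtain a sharp threshold on the similarity of two components, which no choice of data can overcome. We know of no earlier threshold of this kind.

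Identifiability of kernel sums is studied by Kim and Lee (2021) and Chen et al. (2023). Our obstruction is of a different nature, since the weights in our setting can be estimated consistently.

## 3 Background

This section fixes the model, the variational family and our notation.

### MultiSVGP with shrinkage prior

The inputs are $1,\dots,N$, and the model is
$$y=\sum_{i=1}^m w_ig_i+\mathcal N(0,\sigma^2I),\qquad g_i\sim\mathcal N(0,K_i),\qquad w_i=\tau\lambda_i .$$
Here $\tau$ and the $\lambda_i$ are standard half-Cauchy, which is the Horseshoe prior (Carvalho et al., 2010).

The variational distribution $q$ makes $\tau$, the $\lambda_i$ and the $g_i$ independent. The factors of $\tau^2$ and $\lambda_i^2$ are log-normal, each with an independent inverse Gamma auxiliary factor. The factor of $g_i$ is $\int p(g_i\mid u_i)q(u_i)\,du_i$, with $q(u_i)$ Gaussian on the $i$-th inducing group. We write $Q_i\preceq K_i$ for the Nyström matrix of that group and $\mathcal L(q)$ for the evidence lower bound (ELBO).

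### Squared exponential kernels

Kernels 1 and 2 are $K_i(j,k)=e^{-(j-k)^2/2\ell_i^2}$, with $\ell_1=\ell\ge1$, $\ell_2=r\ell$ and $r\ge1$. The other kernels are arbitrary. The matrix $T_i=K_i/(\sqrt{2\pi}\,\ell_i)$ is Toeplitz with symbol
$$\chi_i(\omega)=\sum_{k\in\mathbb Z}e^{-\ell_i^2(\omega+2\pi k)^2/2},\qquad 0<\chi_2\le\chi_1\le2 .$$
We measure the length of the series by $n=\operatorname{tr}T_1=N/(\sqrt{2\pi}\,\ell)$. The *amplitudes* of $q$ are the peak signal-to-noise ratios
$$A=\sqrt{2\pi}\,\ell_1\,\mathbb E_qw_1^2/\sigma^2,\qquad B=\sqrt{2\pi}\,\ell_2\,\mathbb E_qw_2^2/\sigma^2 .$$
Throughout, $a=\log A$ and $b=\log B$. A log-normal weight is never zero, so keeping a kernel means that its amplitude is bounded away from zero.

## 4 Kernel selection has a resolution limit

This section states the main result and the inequality behind it.

### Exclusion of close lengthscales

Let $\bar\tau^2=\mathbb E_q\tau^2$. The part of the data left for the two SE kernels to explain is
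$$\tilde y=\frac1\sigma\Big(\frac{\mathbb E_q\tau}{\bar\tau}\,y-\bar\tau\sum_{j>2}\mathbb E_q\lambda_j\,\mathbb E_qg_j\Big).$$
The prior and the inducing points enter only through the overhead
$$\Omega=\log(2+\|\tilde y\|^2)+\sum_{i=1}^2\Big[\Big|\log\frac{\ell_i\bar\tau^2}{\sigma^2}\Big|+(1+\|\tilde y\|^2)\frac{\operatorname{tr}(K_i-Q_i)}{\ell_i}\Big].$$
The last term has the form of the bounds of Burt et al. and Tong et al., and vanishes with enough inducing points. The other terms are $O(\log N)$ when $\|\tilde y\|$, $\ell_i$ and $(\bar\tau/\sigma)^{\pm1}$ are at most polynomial in $N$.

**Theorem 1.** *For every $\Lambda>1$ there are $c,C,n_0>0$ with the following property. Let $\ell,n\ge n_0$ and $1\le r\le\varphi$. Let the data, the noise variance, the other kernels and the inducing locations be arbitrary. If $q$ has $A,B\in[1/\Lambda,\Lambda]$, then changing only the factors of components 1 and 2 gives a $q'$ with*
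$$\mathcal L(q')\ge\mathcal L(q)+cn-C\Omega .$$

So when $\Omega=o(n)$, no such $q$ comes within $o(n)$ of the best ELBO. Its KL divergence to the exact posterior is also at least $cn-C\Omega$, even if every input is an inducing point. The proof is completed in Section 5.

### The collapsed objective

Up to the overhead and a constant, optimizing the two components at given amplitudes turns $-2\mathcal L$ into $F_{\tilde y}$, where
$$F_y(A,B)=y^\top(I+AT_1+BT_2)^{-1}y+\log\det(I+AT_1)+\log\det(I+BT_2).$$
The exact marginal likelihood would have the single determinant $\det(I+AT_1+BT_2)$.

**Proposition 1.** *For every $\Lambda>1$ there are $c,n_0>0$ with the following property. If $\ell,n\ge n_0$, $1\le r\le\varphi$, $A,B\in[1/\Lambda,\Lambda]$ and $y\in\mathbb R^N$, then some $\beta\in[c,1/c]^2$ satisfies*
$$F_y(\beta_1A,\beta_2B)\le F_y(A,B)-cn .$$

The proof, in Appendix A, reduces the data to an arbitrary positive measure on frequencies. A second-order perturbation handles small $A$. For large $A$, one kernel absorbs the other.

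**Discussion** A heuristic explains the constant. For a strong signal, the two determinants cost about $X$ and $Y/r$ in common units, with $X=a^{3/2}$ and $Y=b^{3/2}$. The short kernel can take over by rising to height $b$, at cost $Y$. The long kernel can take over by rising to height $r^2a$, so that it covers the band of the short one, at cost $r^2X$. Keeping both requires $X+Y/r\le\min(Y,r^2X)$. This is possible only if $(r-1)^2(r+1)\ge1$, that is, $r\ge\varphi$. Most of the proof goes into showing that weaker signals never allow a smaller ratio.

**Learned lengthscales** Theorem 1 also applies when the lengthscales and $\sigma^2$ are optimized, because this only adds competitors. For strong signals the extra competitors raise the limit.

**Proposition 2.** *For every $r_1<3\sqrt3/2\approx2.598$ there is $A_0$ such that Proposition 1 also holds for $\varphi\le r\le r_1$ and $A\ge A_0$, provided the competitor may replace $\ell_2$ by a lengthscale in $[\ell,r\ell]$.*

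This is proved at the end of Appendix A.

## 5 Collapsing the ELBO with shrinkage prior

We now connect $F$ to the objective that MultiSVGP optimizes.

**Proposition 3.** *Fix all factors of $q$ except those of components 1 and 2. There is a number $\mathcal L_0$, independent of these two components, such that:*

1. *every choice of the remaining factors has $\mathcal L\le\mathcal L_0-\frac12F_{\tilde y}(A,B)$;*
2. *for all $A,B\in[1/\Lambda,\Lambda]$, some choice with these amplitudes has $\mathcal L\ge\mathcal L_0-\frac12F_{\tilde y}(A,B)-C_\Lambda\Omega$.*

Appendix B proves this by collapsing each Gaussian factor as in Titsias (2009). The two log-normal factors can be made narrow at logarithmic cost.

*Proof of Theorem 1.* Apply part 1 to $q$ and Proposition 1 to $\tilde y$. Then apply part 2, with $\Lambda/c$ in place of $\Lambda$, to the improved amplitudes. The ELBO rises by at least $cn/2-C\Omega$. ∎

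## 6 Behavior on data from the model

Let $m=2$, with $\sigma$, $\ell$ and $r>1$ known and fixed. Draw $y\sim\mathcal N(0,\sigma^2(I+A_*T_1+B_*T_2))$ with $A_*,B_*>0$. Let $N\to\infty$, with inducing points such that $\operatorname{tr}(K_i-Q_i)\to0$. A *near-maximizer* is any $q$ whose ELBO is within a prescribed $o(N)$ of the supremum.

**Theorem 2.**

1. *For every $r>1$, the exact Horseshoe posterior of $(\sqrt{2\pi}\,\ell_iw_i^2/\sigma^2)_{i=1,2}$ concentrates at $(A_*,B_*)$.*
2. *Let $r\le\varphi$. For all $A_*,B_*,\varepsilon>0$ and all sufficiently large $\ell$, with probability tending to one, every near-maximizer has $\min(A,B)<\varepsilon$.*
3. *Let $r>\varphi$. There are $A_*,B_*,\Lambda$ such that for all sufficiently large $\ell$, with probability tending to one, every near-maximizer has $A,B\in[1/\Lambda,\Lambda]$.*

The proof is in Appendix C. Part 3 shows that $\varphi$ cannot be increased in Theorem 1. Parts 1 and 2 use the same prior, so the loss of a true component is caused by the variational approximation.

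## 7 Conclusion

On long, finely sampled series, a well-optimized MultiSVGP with adequate inducing points separates its SE time scales by more than the golden ratio. A single reported SE component may therefore stand for two true ones, however long the series is.

The results concern Gaussian noise, a regular one-dimensional grid and near-global optima. The constants $c$ and $n_0$ come from compactness and are not explicit. We do not claim that $3\sqrt3/2$ is sharp.

## Appendix A: Proofs for Propositions 1 and 2

### The cost of one kernel

Define
$$G(a)=\pi^{-1/2}\int_{\mathbb R}\log(1+e^{a-t^2})\,dt,\qquad D=G',\qquad R=G/D,$$
with $G(-\infty)=0$. As $a\to\infty$, $G(a)\sim\frac{4}{3\sqrt\pi}a^{3/2}$ and $D(a)=O(\sqrt a)$.

The function $G$ is the Fermi–Dirac integral of order $1/2$. Its series $\sum_k(1-2^{k-1/2})\zeta(\frac32-k)a^k/k!$, valid for $|a|<\pi$, gives to three decimals
$$G(\tfrac32)=2.145,\qquad D(\tfrac32)=1.249,\qquad D'(\tfrac32)=0.440 .$$
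We use four properties.

**(G1)** The map $A\mapsto G(\log A)$ is concave and vanishes at $0$, because its integrand does.

**(G2)** For $p\ge1$, $G(pa)\le p^{3/2}G(a)$. Moreover $R(a)\ge2a/3$.

For the first claim, substitute $t\to\sqrt p\,t$ and use $\log(1+e^{pu})\le p\log(1+e^u)$. Differentiating at $p=1$ gives the second.

**(G3)** Put $\eta=0.36$. For $a\ge\frac32$ and $t\ge0$,
$$R(a)>1.71,\qquad D(a+t)\le e^{\eta t}D(a),\qquad G(a+t)\le G(a)+\frac{e^{\eta t}-1}{\eta}D(a).$$

Indeed, $D=\pi^{-1/2}\int h\,dt$ with $h=(1+e^{t^2-a})^{-1}$, which is log-concave in $(a,t)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $D$ and its primitive $G$ are log-concave. Hence $R$ increases and $D'/D$ decreases, and the values at $\frac32$ give the claims.

**(G4)** $D(a)-D'(a)\ge2^{-1/2}\frac{A}{1+A}D(a)$.

The left side is $\pi^{-1/2}\int h^2dt$. Cauchy–Schwarz applied to $1/h$ gives $h(t)^2\ge h(0)h(\sqrt2\,t)$, and we integrate.

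### A scalar inequality

Let $\mathcal D=\{(x,v):0\le x\le1,\ x^\varphi\le v\le1\}$. On $\mathcal D$ put
$$s_1=Ax,\qquad s_2=Bxv,\qquad S_\beta=1+\beta_1s_1+\beta_2s_2,\qquad S=S_{(1,1)} .$$
For a finite positive measure $\mu$, write $\langle f\rangle=\int(f/x)\,d\mu$. In every use, $f/x$ extends continuously to $x=0$. With $\delta=S_\beta-S$ we have $S^2/S_\beta-S=\delta^2/S_\beta-\delta$.

**Lemma.** *For all $A,B>0$, $1\le r\le\varphi$ and $\mu$ on $\mathcal D$, the function*
$$J(\beta)=\langle S^2/S_\beta-S\rangle+G(a+\log\beta_1)-G(a)+\frac{G(b+\log\beta_2)-G(b)}r$$
*is negative somewhere on $[0,\infty)^2$.*

*Proof.* Suppose $J\ge0$. Since $J(1,1)=0$, the gradient vanishes there:
$$\langle s_1\rangle=D(a),\qquad\langle s_2\rangle=D(b)/r. \tag{1}$$
In particular $\mu\ne0$.

**Step 1: $A>4.5$.** Suppose $A\le4.5$. The second derivative in a direction $(u_1,u_2)$ is nonnegative, so
$$2\langle(u_1s_1+u_2s_2)^2/S\rangle\ge u_1^2(D-D')(a)+u_2^2(D-D')(b)/r .$$
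Take $u=(1/A,-\kappa/B)$ and put $\gamma=2^{-3/4}=0.5946\ldots$. By (G4) and (1),
$$\int\Big[\frac{x(1-\kappa v)^2}{S}-\gamma^2\Big(\frac1{1+A}+\frac{\kappa^2v}{1+B}\Big)\Big]d\mu\ge0. \tag{2}$$
Write $S=(1-xv+Ax)+(1+B)xv$ and $W=\sqrt{(1-xv+Ax)/(1+A)}>0$. By Cauchy–Schwarz,
$$S\Big(\frac1{1+A}+\frac{\kappa^2v}{1+B}\Big)\ge(W+\kappa v\sqrt x)^2 .$$
To contradict (2), it therefore suffices to prove on $\mathcal D$ that
$$\sqrt x\,|1-\kappa v|<\gamma(W+\kappa v\sqrt x). \tag{3}$$
This is clear at $x=0$, so let $x>0$. Choose $\kappa=2$ if $A\le1$ and $\kappa=3.4$ otherwise.

If $\kappa v\ge1$, then (3) follows from $\kappa(1-\gamma)<1+\gamma W/\sqrt x$. For $\kappa=2$ the left side is below $1$. For $\kappa=3.4$ it is below $1.38$, while $W^2\ge x/2$ makes the right side exceed $1.42$.

If $\kappa v<1$, then (3) reads $x\,(1-\kappa(1+\gamma)v)_+^2<\gamma^2W^2$. Only $v<1/3$ needs checking. There $x\le v^{3/5}<1-xv$, so $W^2$ decreases in $A$.

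- For $A\le1$ we get $\gamma^2W^2\ge\gamma^2/2>0.176$. The left side is at most $\sqrt v(1-3v)^2\le0.64/\sqrt{15}<0.166$.
- For $1<A\le4.5$ we have $\kappa(1+\gamma)>5.42$, so we may assume $v<1/5.42$. Then $\gamma^2W^2\ge\gamma^2(1+4.31x)/5.5>0.064+0.277x$. By convexity, $(1-5.42v)^2-0.277\le0.723(1-v/0.088)_+$. Finally $0.723\,v^{3/5}(1-v/0.088)$ is largest at $v=0.033$, where it is below $0.059$.

This proves (3). Hence $A>4.5$ and $a>3/2$.

**Step 2: absorbing the long kernel.** Write $X=G(a)$, $Y=G(b)$, $d=D(a)$, $z=B/A$ and $E(z)=(z^\eta-1)/(\eta\varphi^2)$.

For $\beta=(1+z,0)$ we have $S_\beta\ge S$, so
$$X+Y/r\le G(\log(A+B)). \tag{4}$$
If $z\le1$, (G1) bounds the right side by $X+zd$ and gives $Y\ge zX$. Then $R(a)\le r$, contradicting (G3). Hence $z>1$.

By (G1), the right side of (4) is also at most $Y+D(b)/z$. Using $1-1/\varphi=1/\varphi^2$ and (G3),
$$1.05<R(a)/\varphi\le E(z)+z^{\eta-1}.$$
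The right side is convex in $\log z$, equals $1$ at $z=1$, and is below $0.95$ at $z=2$. Hence $z>2$.

Now take $\beta=(z,0)$, so that $S_\beta=1+Bx$. Cauchy–Schwarz and $v\le1$ give
$$\frac{S^2}{S_\beta}\le1+\frac{(s_1+s_2)^2}{Bx}\le1+s_2+\frac{s_1+2s_2}z .$$
With (1), this yields
$$X+d\le\Big(1-\frac1r\Big)Y+\frac{d+2D(b)/r}{z}. \tag{5}$$
The coefficient of $1/r$ is negative, because $z>2$ and $D(b)\le Y$. So (5) also holds with $\varphi$ in place of $r$, which gives
$$X+(1-\epsilon(z))d\le Y/\varphi^2,\qquad\epsilon(z)=1/z+2z^{\eta-1}/\varphi .$$
By (G3), $2.05<R(a)/\varphi+1\le E(z)+\epsilon(z)$. The right side is convex in $\log z$, below $1.6$ at $z=2$, and below $1.99$ at $z=14$. Hence $z>14$ and $\epsilon(z)<0.31$.

Again by (G3), $G(a+0.6)\le X+0.67d\le Y/\varphi^2$. Then (G2) gives
$$b\ge\varphi^{4/3}(a+0.6). \tag{6}$$

**Step 3: absorbing the short kernel.** For $b'\ge b$, take $\beta=(0,e^{b'-b})$ and put $k=e^{a-b'/\varphi^2}$. Since $xv\ge x^{\varphi^2}$, we have $S_\beta\ge1+(s_1/k)^{\varphi^2}$. Also $S\le S_\beta+s_1$, and
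$$\sup_{u\ge0}\frac u{1+u^{\varphi^2}}=\varphi^{1/\varphi-2}<0.52 .$$
Therefore $S^2/S_\beta-S\le s_1(1+s_1/S_\beta)\le(1+0.52k)s_1$, and
$$X+Y/r\le G(b')/r+(1+0.52k)\,d. \tag{7}$$
Take $b'=b$ and use (6), (G2) and (G3):
$$\max(1.71,\,2a/3)\le R(a)\le1+0.34\,e^{0.275a}.$$
The right side is increasing and convex. It is below $1.70$ at $a=2.6$ and below $6.4$ at $a=10$. Hence $a>10$, and (6) gives $z>e^{10}$.

**Step 4: the contradiction.** With $z>e^{10}$, (5) and (G3) give
$$rX+0.99\,rd\le(r-1)Y .$$
In (7) take $b'=\max(b,\varphi^2a)$, so that $k\le1$. The case $b'=b$ would give $R(a)\le1.52$, which is false. So $b'=\varphi^2a$, and (G2) gives
$$Y\le(\varphi^3-r)X+1.52\,rd .$$
Combining the two inequalities and using $\varphi+\varphi^2=\varphi^3$,
$$(\varphi-r)(\varphi^2-r)X+\big(0.99-1.52(r-1)\big)rd\le0 .$$
For $1\le r\le\varphi$ the first term is nonnegative and the second is positive. ∎

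### Proof of Proposition 1

**Determinants** Let $\theta_j$ be the entry on the $j$-th diagonal of $T_i$. Expanding the trace over closed paths gives, for $k\ge2$,
$$\Big|\operatorname{tr}T_i^k-\frac N{2\pi}\int_{-\pi}^\pi\chi_i^k\Big|\le k\Big(\sum_j|j|\theta_j\Big)\Big(\max_j\theta_j\Big)\Big(\sum_j\theta_j\Big)^{k-2}=O_k(1).$$
Thus $\operatorname{tr}T_i^k/\operatorname{tr}T_i\to k^{-1/2}=\pi^{-1/2}\int e^{-kt^2}dt$ as $\ell,n\to\infty$ with $r$ bounded. Approximating $\log(1+Au)/u$ by polynomials on $[0,2]$ gives, locally uniformly,
$$\frac1n\log\det(I+AT_1)\to G(a),\qquad\frac rn\log\det(I+BT_2)\to G(b). \tag{8}$$

**Data fit** Put $\Sigma_\beta=I+\beta_1AT_1+\beta_2BT_2$, $\Sigma=\Sigma_{(1,1)}$, $\Delta=\Sigma_\beta-\Sigma$ and $\alpha=\Sigma^{-1}y$. Then
$$y^\top\Sigma_\beta^{-1}y-y^\top\Sigma^{-1}y=-\alpha^\top\Delta\alpha+\max_u\,(2u^\top\Delta\alpha-u^\top\Sigma_\beta u).$$
With $x=\chi_1$ and $v=\chi_2/\chi_1$, the symbols of $\Sigma_\beta$ and $\Delta$ are $S_\beta$ and $\delta$. Write the forms as Fourier integrals and maximize separately at each frequency. The right side is then at most
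$$\frac1{2\pi}\int_{-\pi}^\pi(\delta^2/S_\beta-\delta)|\hat\alpha|^2d\omega=n\,\langle S^2/S_\beta-S\rangle. \tag{9}$$
Here $\mu$ is the image of $\chi_1|\hat\alpha|^2d\omega/(2\pi n)$ under $\omega\mapsto(x,v)\in[0,2]\times[0,1]$.

**Compactness** Suppose the proposition fails. Choose a counterexample for each $c=1/j$, $n_0=j$, and pass to a subsequence on which $A,B,r$ converge.

For $\beta=(2,1)$ we have $(\delta^2/S_\beta-\delta)/x\le-A/2$. By (8) and (9), the measures $\mu_j$ therefore have bounded mass. Let $\mu$ be a weak subsequential limit. Since $\chi_i=e^{-\ell_i^2\omega^2/2}+o(1)$ uniformly on $[-\pi,\pi]$ and $r^2\le\varphi+1$, the measure $\mu$ is supported on $\mathcal D$.

Passing to the limit in (8) and (9) gives $J(\beta)\ge0$ on $(0,\infty)^2$, and by continuity on $[0,\infty)^2$. This contradicts the Lemma. ∎

### Proof of Proposition 2

Repeat the compactness argument. Since $r\ge\varphi$ and $\chi_2\le\chi_1^{r^2}$, the limit measure lies on $v=x^{r^2-1}$. The bound (9) also applies to a competitor with a new lengthscale. So we may now test the spectrum $S'=1+e^{b'}x^p$ for $1<p<r^2$, at cost $G(b')/\sqrt p$.

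If $b\le a$, the argument after (4) gives $R(a)\le r_1$. If $b\ge r^2a$, then $s_2\ge s_1^{r^2}$. Taking $\beta=(0,1)$ gives $S^2/S_\beta-S\le2s_1$, and so $R(a)\le2$. By (G2), both conclusions are false for large $a$.

Otherwise take $p=b/a$ and $b'=b+\log2$, so that $S'=1+2s_1^p$. We have $s_2\le s_1^p$. Thus $S\le S'$ where $s_1\ge1$, and $S\le S'+s_1$ elsewhere. In both cases $S^2/S'-S\le2s_1$, so
$$G(a)+G(pa)/r\le G(pa+\log2)/\sqrt p+2D(a).$$
Dividing by $G(a)$ gives $1+p^{3/2}/r\le p+o(1)$ as $a\to\infty$, uniformly in $p$ and $r$. But $\max_p(p-1)p^{-3/2}=2/(3\sqrt3)<1/r_1$. This is a contradiction once $A_0$ is large. ∎

## Appendix B: Proof for Proposition 3

For a random vector $H$ independent of $\tau$,
$$\mathbb E\|y-\tau H\|^2=\Big(1-\frac{(\mathbb E\tau)^2}{\bar\tau^2}\Big)\|y\|^2+\mathbb E\Big\|\frac{\mathbb E\tau}{\bar\tau}y-\bar\tau H\Big\|^2. \tag{10}$$
Apply this to $H=\sum_j\lambda_jg_j$, and collect in $\mathcal L_0$ the terms involving only fixed factors. With $\xi_i=\bar\tau\lambda_i/\sigma$,
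$$-2(\mathcal L-\mathcal L_0)=\mathbb E\|\tilde y-\xi_1g_1-\xi_2g_2\|^2+2\sum_{i=1}^2\big[\mathrm{KL}(q(u_i)\|p(u_i))+\mathrm{KL}_i\big].$$
Here $\mathrm{KL}_i\ge0$ is the term for $\lambda_i$ and its auxiliary variable.

Let $\log\lambda_i^2\sim\mathcal N(\nu_i,\varsigma_i^2)$. Put $\vartheta_i=\mathbb E\xi_i^2$ and $\rho_i=\vartheta_i/(\mathbb E\xi_i)^2=e^{\varsigma_i^2/4}$, so that $\vartheta_1K_1=AT_1$ and $\vartheta_2K_2=BT_2$. Put $f_i=\mathbb E\xi_i\,\mathbb Eg_i$, which ranges over the column space of $Q_i$. Minimizing over the Gaussian $q(u_i)$ at fixed $f_i$ leaves
$$\|\tilde y-f_1-f_2\|^2+\sum_{i=1}^2\Big[\rho_if_i^\top(\vartheta_iQ_i)^+f_i+(\rho_i-1)\|f_i\|^2+\log\det(I+\vartheta_iQ_i)+\vartheta_i\operatorname{tr}(K_i-Q_i)+2\,\mathrm{KL}_i\Big].$$
At $\rho_i=1$, the minimum of the terms containing $f_1,f_2$ is $\tilde y^\top(I+\sum_i\vartheta_iQ_i)^{-1}\tilde y$. This exceeds the same expression with $K_i$ by an amount between $0$ and $\|\tilde y\|^2\sum_i\vartheta_i\operatorname{tr}(K_i-Q_i)$. Moreover,
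$$0\le\log\det(I+\vartheta_iK_i)-\log\det(I+\vartheta_iQ_i)\le\vartheta_i\operatorname{tr}(K_i-Q_i).$$
Since $\rho_i\ge1$, part 1 follows.

For part 2, take $\varsigma_i^2=1/(1+\|\tilde y\|^2)$ and choose $\nu_i$ to match the amplitudes. Use the $f_i$ that are optimal at $\rho_i=1$. They satisfy $f_i^\top(\vartheta_iQ_i)^+f_i\le\|\tilde y\|^2$ and $\|f_i\|^2\le2\Lambda\|\tilde y\|^2$, so the excess of $\rho_i$ over $1$ costs $O_\Lambda(1)$. With the optimal auxiliary factor,
$$\mathrm{KL}_i=\frac{\nu_i}2+\log\big(1+e^{-\nu_i+\varsigma_i^2/2}\big)-\log\varsigma_i+\text{const}\le\frac{|\nu_i|}2-\log\varsigma_i+O(1). \tag{11}$$
Finally, $|\nu_i|\le|\log(\ell_i\bar\tau^2/\sigma^2)|+O_\Lambda(1)$ and $\vartheta_i\le\Lambda/\ell_i$. All the errors are thus $O_\Lambda(\Omega)$. ∎

## Appendix C: Proof for Theorem 2

**Reduction to a limit** Write $F=F_{y/\sigma}$. By (10), Proposition 3 and $\Sigma^{-1}\preceq I$, every $q$ satisfies
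$$-2\mathcal L(q)\ge N\log(2\pi\sigma^2)+F(A,B).$$
For fixed $A,B>0$, equality is attained up to $o_P(N)$. To see this, take $\log\tau^2\sim\mathcal N(0,1/(1+\|y\|^2))$, bound its KL term by (11), and use Proposition 3.

Put $S=1+A\chi_1+B\chi_2$, and let $S_*$ be its value at $(A_*,B_*)$. We use Szegő's theorem in the following form (Gray, 2006). For Toeplitz matrices with positive symbols and summable coefficients, normalized traces of logarithms, and of products of the matrices and their inverses, converge to the corresponding averages of the symbols. The quadratic form in $F$ has variance $O(N)$. Hence, in probability,
$$\frac{F-N}n\to\Phi_\ell(A,B)=\frac\ell{\sqrt{2\pi}}\int_{-\pi}^\pi\Big[\frac{S_*}S-1+\log(1+A\chi_1)+\log(1+B\chi_2)\Big]d\omega .$$
Each term of $F$ is monotone in $(A,B)$ and has a continuous limit, so the convergence is locally uniform on $[0,\infty)^2$. Also $F\ge N\log(1+\max(A,B)\min\chi_2)$. The amplitudes of near-maximizers therefore approach the set of minimizers of $\Phi_\ell$.

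As $\ell\to\infty$, dominated convergence shows that $\Phi_\ell$ tends locally uniformly to
$$\Phi(A,B)=\pi^{-1/2}\int(S_*/S-1)\,dt+G(a)+G(b)/r,\qquad S=1+Ae^{-t^2}+Be^{-r^2t^2}.$$
The integrand of $\Phi_\ell$ is at least $\psi(A\chi_1)+\psi(B\chi_2)$, where $\psi(u)=\log(1+u)-u/(1+u)$ is nonnegative and increases to infinity. Restricting to $|\omega|\le1/\ell$ shows that the minimizers are bounded uniformly in $\ell$. They therefore approach the compact set of minimizers of $\Phi$.

**Part 1** In the same way, $-\frac2N\log p(y\mid A,B)$ converges locally uniformly, up to a constant, to $\frac1{2\pi}\int(S_*/S+\log S)\,d\omega$. It obeys the same coercive lower bound as $F/N$. The limit is minimized only at $S=S_*$, and $\chi_1,\chi_2$ are linearly independent. Outside any neighborhood of $(A_*,B_*)$, the likelihood is thus exponentially smaller than on a sufficiently small ball around that point. The prior gives the ball positive mass, which proves concentration.

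**Part 2** For $A,B>0$, let $\mu$ be the image of $\pi^{-1/2}e^{-t^2}S_*S^{-2}dt$ under $t\mapsto(e^{-t^2},e^{-(r^2-1)t^2})$. Then $\Phi(\beta_1A,\beta_2B)-\Phi(A,B)=J(\beta)$. By the Lemma, every minimizer of $\Phi$ has $AB=0$.

**Part 3** Since $r>\varphi$, we can choose $\rho$ with $r/(r-1)<\rho<r^3-r$. Equivalently,
$$1+\rho/r<\min(\rho,r^2). \tag{12}$$
Let $a_*=L$ and $b_*=\rho^{2/3}L$ with $L\to\infty$. Then $\Phi(A_*,B_*)\sim(1+\rho/r)G(L)$. Fix a small $\varepsilon>0$ and put $U=\pi^{-1/2}\int(S_*-1)/S\,dt\ge0$.

On the axis $B=0$ we have $\Phi=U+G(a)-D(a)$, where $G-D$ is nonnegative and increasing. If $a\le(1-\varepsilon)b_*$, the range $|t|\le1$ makes $U$ exponentially large in $L$. Otherwise $\Phi\ge(1-o(1))(1-\varepsilon)^{3/2}\rho\,G(L)$.

On the axis $A=0$ we have $\Phi=U+(G(b)-D(b))/r$. If $b\le(1-2\varepsilon)r^2L$, then $S\le2$ and $S_*-1\ge e^{\varepsilon L}$ on $(1-2\varepsilon)L\le t^2\le(1-\varepsilon)L$. So $U$ is again exponentially large. Otherwise $\Phi\ge(1-o(1))(1-2\varepsilon)^{3/2}r^2G(L)$.

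By (12), for small $\varepsilon$ and large $L$, every point on either axis has a larger value of $\Phi$ than $(A_*,B_*)$. The minimizers of $\Phi$ thus form a compact subset of $(0,\infty)^2$, which proves the claim. ∎
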